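Claude

*Autonomous unpublished manuscript*

# A Short Convergence Proof for Gaussian Belief Propagation on the Turbo Decoding Graph

**ABSTRACT**

Rusmevichientong and Van Roy proved that, for Gaussian belief propagation on the turbo decoding graph, the covariances converge to a unique fixed point, the means converge when a certain matrix is stable, and any limit yields the exact posterior mean. We give a short, self-contained proof of all three statements. It rests on two identities. The first expresses each updated precision as a minimum, and shows by one induction that any two runs have covariances within $\theta^k$ of each other after $k$ steps, for an explicit $\theta<1$. The second turns the dynamics of the means into a linear recursion with no forcing term.

**Key words:** belief propagation, concave operators, Gaussian densities, geometric convergence, and turbo decoding.

## 1 Introduction

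It is often easy to condition on either of two observations and hard to condition on both. Turbo decoding handles such problems by treating the observations separately and exchanging marginal information. The procedure is an instance of belief propagation [9] on a graph with cycles [6], where neither convergence nor accuracy is automatic.

Gaussian densities allow both questions to be studied exactly. Rusmevichientong and Van Roy [11] did so for the turbo decoding graph. Their main result, stated as their Theorems 1–3, gives convergence of the covariances, a spectral condition for convergence of the means, and exactness of the limiting mean. Weiss and Freeman [13] independently proved exactness of the means for pairwise models.

Most of the effort in [11] goes into convergence. The covariance update is shown to be monotone, bounded, and strictly subhomogeneous by means of Bergström's determinant inequality. Separate arguments then give existence of a fixed point, its uniqueness, and convergence from four kinds of initial condition. The means require a perturbation lemma for time-varying affine recursions.

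Later work has widened the setting. Moallemi and Van Roy [8] extended the monotonicity method to pairwise quadratic models and gave a shorter perturbation argument. Du, Ma, Wu, Kar, and Moura [2] carried the order-theoretic approach to vector-valued factor graphs and obtained a rate through the part metric. Fletcher, Sahraee-Ardakan, Rangan, and Schniter [4] proved convergence of essentially the same variance recursion in expectation consistent inference. Recently, Cheng et al. [1] differentiated the precision update at its fixed point and obtained a geometric rate with constants that depend on the initialization. One can also quote a general fixed point theorem [10, 14], but this moves part of the proof into the citation.

Here we work directly from the definition of the algorithm. The proof has three parts:

1. Each updated precision is a minimum of affine functions (Lemma 1). One inequality comparing two arbitrary runs then gives existence, uniqueness, global convergence, and a uniform rate together (Theorem 1).

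2. When the error of an iterate is measured by a logarithmic gradient at the true posterior mean, it obeys a homogeneous linear recursion, even while the covariances are changing (Lemma 2). Convergence of the means follows, with an explicit limit (Theorem 2).

3. Any limit of that recursion yields the exact posterior mean (Theorem 3).

Beyond elementary properties of Gaussians and limits, we use the Cauchy–Schwarz inequality and the fact that powers of a matrix with spectral radius below one tend to zero. No determinant inequality, fixed point theorem, metric on a cone, or case analysis is needed.

The ingredients have precedents. Minima of affine functions were used in a similar way by Ulukus and Yates [12] for power control. The comparison step is a classical device for concave operators, associated with Krasnosel'skii [5] and Y. Du [3]; see also [10, proof of Proposition 1]. The gradient error appears in Moallemi and Van Roy [7, Lemma 2], who show that it remains zero if it starts at zero. A homogeneous error recursion for a multilevel variant of the algorithm appears in [1]. Our contribution is the short route that these ideas give to the whole result.

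Section 2 defines the algorithm, and Section 3 derives the two identities. Section 4 proves convergence, and Section 5 identifies the limiting mean. An appendix, on which the theorems do not depend, recovers the concrete stability conditions of [11].

## 2 The Algorithm on the Turbo Decoding Graph

Let $x\in\mathbb R^n$ have a product prior $p_0$, and let the observations $y_1,y_2$ be independent given $x$. Write $p_i^*$ for the density of $x$ given $y_i$. If $\alpha$ denotes rescaling to unit integral, the density of $x$ given both observations is

$$f=\alpha\left(\frac{p_1^*p_2^*}{p_0}\right).$$

For a positive integrable function $g$, let $\pi g$ be the product of the $n$ one-dimensional marginals of $\alpha g$. Throughout, $i\in\{1,2\}$ and $j=3-i$. Belief propagation is the iteration

$$q_i^{(k+1)}=T_iq_j^{(k)},\qquad T_ig=\alpha\left(\pi\Big(\frac{p_i^*g}{p_0}\Big)\,\frac{p_0}{g}\right). \tag{1}$$

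Its approximation to $\pi f$ at step $k\ge1$ is $\alpha(q_1^{(k)}q_2^{(k)}/p_0)$.

## 3 The Gaussian Updates

Let $\mathcal D$ be the set of $n\times n$ diagonal matrices with positive diagonal, and let $\mathcal G$ be the set of Gaussian densities whose covariance lies in $\mathcal D$. We write $\delta(A)$ for the diagonal part of a matrix $A$, $\rho(A)$ for its spectral radius, and a prime for transposition. Inequalities between diagonal matrices are entrywise. The operator $\pi$ sends $N(m,A)$ to $N(m,\delta(A))$.

**Assumption 1** *We have $p_0\sim N(0,I)$ and $p_i^*\sim N(\mu_i,\Sigma_i)$, where $\Sigma_i$ is positive definite and $J_i=\Sigma_i^{-1}-I$ is positive semidefinite.*

This is slightly weaker than the assumption of [11], which requires $J_i$ to be positive definite.

The *precision* of a function $\exp(-x'Px/2+h'x+c)$, with $P$ symmetric, is $P$. Precisions add under multiplication, and a function with positive definite precision $P$ normalizes to a Gaussian with covariance $P^{-1}$. In particular, $f\sim N(\mu,\Sigma)$ for some $\mu$, with $\Sigma^{-1}=I+J_1+J_2$. We set

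$$A_i(D)=(J_i+D^{-1})^{-1},\qquad K=\max_{i,a}\,(\Sigma_i^{-1})_{aa},\qquad \theta=1-\frac1K\in[0,1).$$

Our first identity describes one update of a covariance.

**Lemma 1** *If $g\in\mathcal G$ has covariance $D$, then $T_ig\in\mathcal G$, and its covariance $\mathcal F_i(D)$ satisfies*

$$\mathcal F_i(D)^{-1}=\delta(A_i(D))^{-1}+I-D^{-1}. \tag{2}$$

*For each coordinate $a$,*

$$\big(\mathcal F_i(D)^{-1}\big)_{aa}=1+\min_{v\in\mathbb R^n:\;v_a=1}\Big\{v'J_iv+\sum_{b\ne a}\frac{v_b^2}{D_{bb}}\Big\}. \tag{3}$$

*Moreover, $I\le\mathcal F_i(D)^{-1}\le KI$.*

**Proof:** The density $\alpha(p_i^*g/p_0)$ has covariance $A=A_i(D)$. The precision of $\pi(p_i^*g/p_0)\,p_0/g$ is therefore the diagonal matrix on the right of (2).

Let $u$ be the $a$th unit vector. If $v_a=1$, the Cauchy–Schwarz inequality gives $1=(u'v)^2\le A_{aa}\,v'A^{-1}v$, with equality at $v=Au/A_{aa}$. Hence

$$\frac1{A_{aa}}=\min_{v_a=1}v'A^{-1}v. \tag{4}$$

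Substituting $A^{-1}=J_i+D^{-1}$ and adding $1-1/D_{aa}$ gives the right side of (3). The minimum in (3) is nonnegative, and the choice $v=u$ shows that it is at most $(J_i)_{aa}\le K-1$. Thus the precision lies between $I$ and $KI$, and $T_ig\in\mathcal G$. ■

From now on the initial densities lie in $\mathcal G$, so that $q_i^{(k)}\sim N(m_i^{(k)},C_i^{(k)})$ with $C_i^{(k+1)}=\mathcal F_i(C_j^{(k)})$.

To follow the means, define the *score* of a smooth positive function $g$ at the posterior mean by $s(g)=\nabla\log g(\mu)$. Scores add under multiplication and ignore constant factors. For $g\sim N(m,A)$,

$$s(g)=A^{-1}(m-\mu),\qquad\text{and so}\qquad s(\pi g)=\delta(A)^{-1}A\,s(g). \tag{5}$$

Define the error of an iterate by

$$e_i^{(k)}=s(q_i^{(k)})-s(p_i^*)=\big(C_i^{(k)}\big)^{-1}\big(m_i^{(k)}-\mu\big)-\Sigma_i^{-1}(\mu_i-\mu). \tag{6}$$

Our second identity describes one update of this error.

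**Lemma 2** *With $A=A_i(C_j^{(k)})$,*

$$e_i^{(k+1)}+e_j^{(k)}=\delta(A)^{-1}A\,e_j^{(k)}. \tag{7}$$

**Proof:** Since $s(f)=0$, we have $s(p_0)=s(p_1^*)+s(p_2^*)$. Consequently $q_i^{(k+1)}q_j^{(k)}/p_0$ has score $e_i^{(k+1)}+e_j^{(k)}$, and $p_i^*q_j^{(k)}/p_0$ has score $e_j^{(k)}$. By (1), the first function is proportional to $\pi$ applied to the second, which normalizes to a Gaussian with covariance $A$. Now apply (5). ■

## 4 Convergence Analysis

The covariances do not depend on the means, so we treat them first.

### 4.1 Convergence of the Covariances

Let $\mathcal F(D_1,D_2)=(\mathcal F_1(D_2),\mathcal F_2(D_1))$. We regard a pair in $\mathcal D\times\mathcal D$ as a single $2n\times2n$ diagonal matrix, and write $\|\cdot\|_\infty$ for the largest absolute value of an entry.

**Theorem 1** *There is exactly one $C^*=(C_1^*,C_2^*)\in\mathcal D\times\mathcal D$ with $\mathcal F(C^*)=C^*$. For every $D\in\mathcal D\times\mathcal D$ and $k\ge1$,*

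$$\|\mathcal F^k(D)-C^*\|_\infty\le\theta^k .$$

**Proof:** Let $D,E\in\mathcal D\times\mathcal D$, and suppose that $D^{-1}\ge tE^{-1}$ for some $t\in[0,1]$. For each $v$, the expression in braces in (3) for $D$ is at least $t$ times the one for $E$. Taking minima gives $\mathcal F(D)^{-1}-I\ge t\,(\mathcal F(E)^{-1}-I)$. Since $I\ge\mathcal F(E)^{-1}/K$,

$$\mathcal F(D)^{-1}\;\ge\; t\,\mathcal F(E)^{-1}+(1-t)I\;\ge\;\big(1-\theta(1-t)\big)\,\mathcal F(E)^{-1}.$$

Thus each step multiplies the gap $1-t$ by $\theta$. The supposition always holds with $t=0$, so induction gives $\mathcal F^k(D)^{-1}\ge(1-\theta^k)\mathcal F^k(E)^{-1}$ for $k\ge1$. Rearranging, and using Lemma 1,

$$\mathcal F^k(D)-\mathcal F^k(E)\le\theta^k\mathcal F^k(D)\le\theta^kI .$$

By symmetry in $D$ and $E$,

$$\|\mathcal F^k(D)-\mathcal F^k(E)\|_\infty\le\theta^k\qquad\text{for all }D,E\in\mathcal D\times\mathcal D. \tag{8}$$

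Taking $E=\mathcal F^l(D)$ for $l\ge1$ shows that the sequence $\mathcal F^k(D)$ is Cauchy. Its limit $C^*$ is at least $I/K$, so it lies in $\mathcal D\times\mathcal D$. It is a fixed point because $\mathcal F$ is continuous by (2). Taking $E=C^*$ in (8) gives the stated bound for every $D$, and this bound excludes any other fixed point. ■

### 4.2 Convergence of the Means

Put

$$A_i^*=A_i(C_j^*),\qquad B=\big((C_1^*)^{-1}+(C_2^*)^{-1}-I\big)^{-1}.$$

By (2), the fixed point equations read $\delta(A_1^*)=\delta(A_2^*)=B$. The matrix called $\mathbf T_{\Sigma_1,\Sigma_2}$ in [11] is

$$\mathbf T=\begin{pmatrix}0&B^{-1}A_1^*-I\\ B^{-1}A_2^*-I&0\end{pmatrix}.$$

**Theorem 2** *Suppose that $\rho(\mathbf T)<1$. Then, from any initial densities in $\mathcal G$,*

$$\lim_{k\to\infty}m_i^{(k)}=\mu+C_i^*\Sigma_i^{-1}(\mu_i-\mu),\qquad i=1,2.$$

**Proof:** Stack $e_1^{(k)}$ and $e_2^{(k)}$ into a vector $e^{(k)}$. Lemma 2 has the form $e^{(k+1)}=M_ke^{(k)}$, and $M_k\to\mathbf T$ by Theorem 1. Choose $d\ge1$ with $\|\mathbf T^d\|_2<1/2$. Since $M_{k+d-1}\cdots M_k\to\mathbf T^d$, we have $\|e^{(k+d)}\|_2\le\frac12\|e^{(k)}\|_2$ for all large $k$. Hence $e^{(k)}\to0$, and solving (6) for $m_i^{(k)}$ gives the limit. ■

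## 5 The Mean at the Fixed Point

The last theorem applies to every convergent run, whatever the value of $\rho(\mathbf T)$.

**Theorem 3** *Suppose that $m_i^{(k)}\to m_i^*$ for $i=1,2$, and let $q_i^*\sim N(m_i^*,C_i^*)$. Then*

$$\alpha(q_1^*q_2^*/p_0)\sim N(\mu,B).$$

As in [11], we use the identity

$$\Sigma^{-1}=(A_1^*)^{-1}+(A_2^*)^{-1}-B^{-1}, \tag{9}$$

which holds because both sides equal $I+J_1+J_2$.

**Proof of Theorem 3:** By (6) and Theorem 1, $e_i^{(k)}$ converges to $e_i=s(q_i^*)-s(p_i^*)$. The density $\alpha(q_1^*q_2^*/p_0)$ has covariance $B$ and score $e_1+e_2$. By (5), its mean is $\mu+w$, where $w=B(e_1+e_2)$. Passing to the limit in (7) gives $w=A_1^*e_2=A_2^*e_1$. Then (9) yields

$$\Sigma^{-1}w=e_2+e_1-(e_1+e_2)=0,$$

so $w=0$. ■

## 6 Closing Remarks

Theorems 1–3 contain the theorems with the same numbers in [11]. The savings are mainly in the first two, since the original proof of the third was already brief. Comparing two arbitrary runs removes the need to construct a fixed point before proving convergence. Measuring errors by scores at $\mu$ removes the forcing term from the dynamics of the means.

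The proof also gives a little more. It allows singular $J_i$, and its rate for the covariances is uniform over all initializations. Under the hypothesis of Theorem 2, it shows that

$$m_i^*-\mu_i=(I-C_i^*\Sigma_i^{-1})(\mu-\mu_i).$$

This is an exact formula for the gap between the means of $q_i^*$ and $p_i^*$ observed in the experiments of [11]. We have not addressed the shape of the region where $\rho(\mathbf T)<1$, which is the subject of Proposition 1 and a conjecture in that paper.

## A Sufficient Conditions for Stability

Let $\kappa_i=\lambda_{\max}(\Sigma_i)/\lambda_{\min}(\Sigma_i)$, and set

$$L_i=1-\lambda_{\min}\big(\Sigma_i\,\delta(\Sigma_i)^{-1}\big),\qquad U_i=\lambda_{\max}\big(\Sigma_i\,\delta(\Sigma_i^{-1})\big)-1 .$$

**Proposition 1** *Each of the following implies $\rho(\mathbf T)<1$:*

(a) *$\Sigma_1^{-1}-\Sigma_2^{-1}$ is diagonal;*

(b) *$\max(L_1,U_1)\max(L_2,U_2)<1$;*

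(c) *$1/\kappa_1+1/\kappa_2>1$.*

Part (a) extends Proposition 2 of [11], where the difference is a multiple of $I$. Parts (b) and (c) are Propositions 3 and 5 there, and we follow the same Rayleigh quotient argument. Proposition 4 there follows from (c), because adding $\beta I$ to $\Sigma_i^{-1}$ sends $\kappa_i$ to $1$ as $\beta\to\infty$.

**Proof:** The matrices $S_i=B^{-1/2}A_i^*B^{-1/2}-I$ are symmetric, and $\mathbf T^2$ is similar to the block diagonal matrix with blocks $S_1S_2$ and $S_2S_1$. Hence

$$\rho(\mathbf T)^2\le\|S_1\|_2\|S_2\|_2=\rho(S_1)\rho(S_2).$$

Write $P_i=(C_i^*)^{-1}$. If $\lambda$ is an eigenvalue of $S_i$, then $B^{-1}v=(1+\lambda)(A_i^*)^{-1}v$ for some real $v\ne0$. Therefore

$$1+\lambda=\frac{v'B^{-1}v}{v'(A_i^*)^{-1}v}=\frac{v'P_iv+c}{v'\Sigma_i^{-1}v+c},\qquad c=v'(P_j-I)v\ge0. \tag{10}$$

In case (a), $\Delta=(A_1^*)^{-1}-(A_2^*)^{-1}$ is diagonal, while $A_1^*\Delta A_2^*=A_2^*-A_1^*$ has zero diagonal. So $\operatorname{tr}(\Delta A_1^*\Delta A_2^*)=0$. This trace is the squared Frobenius norm of $(A_1^*)^{1/2}\Delta(A_2^*)^{1/2}$, whence $\Delta=0$. By (9), $2(A_i^*)^{-1}-B^{-1}$ is then positive definite, and (10) gives $0<1+\lambda<2$. Thus $\rho(S_i)<1$.

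For (b) and (c), use (3) with $D=C_j^*$. Since $P_j\ge I$,

$$\min_{z_a=1}z'\Sigma_i^{-1}z\;\le\;(P_i)_{aa}\;\le\;(\Sigma_i^{-1})_{aa}.$$

Identity (4) holds for every positive definite matrix, so $\delta(\Sigma_i)^{-1}\le P_i\le\delta(\Sigma_i^{-1})$. The ratio $r=v'P_iv/v'\Sigma_i^{-1}v$ therefore lies both in $[1-L_i,1+U_i]$ and in $[1/\kappa_i,\kappa_i]$. By (10), $|\lambda|\le|r-1|$. Hence $\rho(S_i)\le\max(L_i,U_i)$, which settles (b). Also $\rho(S_i)\le\kappa_i-1$, which settles (c), since (c) is equivalent to $(\kappa_1-1)(\kappa_2-1)<1$. ■
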